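# Exact Gap Conditions for Gradient Temporal Difference Learning with One Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning with linear features can diverge when it is trained off-policy. The $A_t^\top$TD algorithm of Qian and Zhang (2025) restores convergence with one weight vector and one learning rate by pairing transitions that lie $f(t)$ steps apart. Its memory is proportional to this gap. The existing analysis needs $f(t)/\ln t\to\infty$, an upper bound on $f$, learning rates of order $t^{-\nu}$ with $\nu>2/3$, and a nonsingular TD matrix. We replace these assumptions with necessary and sufficient conditions. For monotone schedules, $A_t^\top$TD converges almost surely on all nonsingular problems if and only if $\sum_t\alpha_t=\infty$, $\alpha_t\ln t\to0$, and $f(t)\to\infty$. We also find the exact condition for convergence to a point when the features are arbitrary. Finally, we prove a finite sample bound without projection. It improves the known rate $O(f(t)\ln t/t)$ to $O(1/t)$, and we determine the smallest gap attaining this rate up to an additive constant.

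## 1 Introduction

A reinforcement learning agent often has to evaluate one policy from data generated by another. With function approximation and bootstrapping, such off-policy learning can be unstable (Baird, 1995). Gradient TD (GTD, Sutton et al., 2008) removes the instability by descending the squared norm of the expected TD update. The gradient of this objective is a product of two expectations, and GTD tracks one of them with a second weight vector.

Qian and Zhang (2025) dispense with the second vector. Their algorithm, $A_t^\top$TD, estimates the two expectations from the transitions at times $t$ and $t+f(t)$. They prove almost sure convergence under four conditions:

- the TD matrix $A$ is nonsingular;
- $\alpha_t=C_\alpha/(t+1)^\nu$ with $\nu\in(2/3,1]$;
- $\sum_t\chi^{f(t)}<\infty$ for all $\chi\in(0,1)$, which is equivalent to $f(t)/\ln t\to\infty$;
- $f(t)=O(\alpha_t^{-\kappa})$ for some $\kappa<(3\nu-2)/(2\nu)$.

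For a projected variant they obtain mean squared error $O(f(t)\ln t/t)$. They ask for the slowest admissible gap, and they leave the rate of the unprojected algorithm open.

We answer both questions for the unmodified algorithm. The gap that is needed depends on the goal. With $\alpha_t=C_\alpha/(t+1)$, our results read as follows.

| Goal | Necessary and sufficient gap |
|---|---|
| Convergence whenever $A$ is nonsingular | $f(t)\to\infty$ |
| Convergence with arbitrary features | $f(t)/\ln\ln t\to\infty$ |
| Mean squared error $O(1/t)$ at mixing rate $\chi$ | $f(t)\ge\frac{\ln t}{2\ln(1/\chi)}-O(1)$ |
| Mean squared error $O(1/t)$ at every mixing rate | $f(t)/\ln t\to\infty$ |

The last two rows assume the usual lower bound on $C_\alpha$. No row bounds $f$ from above. The convergence theorems treat all nonincreasing learning rates. In particular, nonsingular problems allow every $\nu\in(0,1]$.

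## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|Y\|_{L^q}\doteq(\mathbb E\|Y\|^q)^{1/q}$.

Take a Markov decision process (MDP) with finitely many states and actions, transition function $p$, reward function $r$, and discount $\gamma\in[0,1)$. A behavior policy $\mu$ generates the data
$$A_t\sim\mu(\cdot|S_t),\qquad R_{t+1}=r(S_t,A_t),\qquad S_{t+1}\sim p(\cdot|S_t,A_t).$$
Let $\mathcal F_t\doteq\sigma(S_0,A_0,\dots,A_{t-1},S_t)$. The value function of a target policy $\pi$ is approximated by $Xw$, where $X$ has rows $x(s)^\top$ and $w\in\mathbb R^K$. Put $x_t\doteq x(S_t)$, $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$, and
$$\hat A_t\doteq\rho_tx_t(\gamma x_{t+1}-x_t)^\top,\qquad \hat b_t\doteq\rho_tR_{t+1}x_t.$$
Their stationary means are
$$A\doteq X^\top D_\mu(\gamma P_\pi-I)X,\qquad b\doteq X^\top D_\mu r_\pi.$$
Here $P_\pi$ and $r_\pi$ are the transition matrix and reward vector of $\pi$. The diagonal matrix $D_\mu$ holds the stationary distribution $d_\mu$ of the behavior transition matrix $P_\mu$.

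Given learning rates $\alpha_t$, a gap function $f:\mathbb N\to\mathbb N$, and a deterministic $w_0$, the $A_t^\top$TD iterates are
$$w_{t+1}=w_t-\alpha_t\hat A_{g(t)}^\top(\hat A_tw_t+\hat b_t),\qquad g(t)\doteq t+f(t).\tag{1}$$
An update costs $O(K)$ operations, and about $f(t)$ transitions must be stored. Throughout, $t$ counts updates.

Let $W_*$ be the affine set of minimizers of $\|Aw+b\|^2$, and let $w_*$ be its point nearest to $w_0$. Then $A^\top(Aw_*+b)=0$. For nonsingular $A$, the set $W_*$ consists of the TD fixed point $-A^{-1}b$. We denote by $\beta$ the smallest positive eigenvalue of $A^\top A$, with $\beta\doteq1$ if $A=0$.

## 3 Two Clocks: Separating the Noise of $A_t^\top$TD

Let $e_t\doteq w_t-w_*$ and $\tilde e_t\doteq(e_t^\top,1)^\top$. Define the $K\times(K+1)$ matrices
$$\hat J_t\doteq[\hat A_t,\ \hat A_tw_*+\hat b_t],\qquad J\doteq[A,\ Aw_*+b],\qquad N_t\doteq\hat A_{g(t)}^\top\hat J_t-A^\top J.$$
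Then (1) becomes
$$e_{t+1}=(I-\alpha_tA^\top A)e_t-\alpha_tN_t\tilde e_t.\tag{2}$$
We split the noise as $N_t=A^\top Z_t+Z'_t+B_t$, where
$$Z_t\doteq\hat J_t-J,\qquad Z'_t\doteq\big(\hat A_{g(t)}-\mathbb E[\hat A_{g(t)}|\mathcal F_{t+1}]\big)^\top\hat J_t,\qquad B_t\doteq\big(\mathbb E[\hat A_{g(t)}|\mathcal F_{t+1}]-A\big)^\top\hat J_t.$$
The term $B_t$ is a bias that decays geometrically in the gap. The term $Z_t$ averages out along the filtration $\mathcal F_t$. The term $Z'_t$ averages out along a filtration that runs ahead of it, $\mathcal G_t\doteq\mathcal F_{g(t)}$.

Conditioning all the noise on $\mathcal G_t$ fixes the next $f(t)$ values of $Z$. This is why the earlier bounds deteriorate with $f$. We treat each term in its own filtration, so our constants do not depend on $f$.

The split also helps when $A$ is singular. Let $\Pi$ be the orthogonal projection onto the range of $A^\top$, and put
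$$v_t\doteq\Pi e_t,\qquad u_t\doteq e_t-v_t.$$
Then $\|v_t\|=\operatorname{dist}(w_t,W_*)$ and $u_0=0$. The mean update does not contract $u_t$. However, $(I-\Pi)A^\top Z_t=0$, so $u_t$ can be analyzed with $\mathcal G_t$ alone.

## 4 Asymptotic Convergence Analysis of $A_t^\top$TD

Two assumptions are in force for the rest of the paper.

**Assumption 4.1.** $P_\mu$ is irreducible and aperiodic, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

**Assumption 4.2.** The learning rates are deterministic, positive, and nonincreasing. The gap function is deterministic and nondecreasing.

We call $(\alpha,f)$ a *schedule*. A *problem* consists of the MDP, the initial distribution, the two policies, $X$, and $w_0$. It *mixes at rate* $\chi\in(0,1)$ if $\max_s\|P_\mu^k(s,\cdot)-d_\mu\|_1=O(\chi^k)$. Every problem mixes at some rate.

A problem is *regular* if $\operatorname{rank}A=\operatorname{rank}X$. This holds when $A$ is nonsingular. It also holds for arbitrary features when $\pi=\mu$, and whenever $X$ has full row rank, as in Baird's counterexample. In a regular problem, $A$, $A^\top$, and $X^\top$ have the same range. That range contains $b$ and every increment of (1). Hence $Aw_*+b=0$ and $u_t=0$ for all $t$.

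The letter $C$ denotes a constant that may change between occurrences. It depends only on the problem, on $\chi$, and on an upper bound for $\alpha_0$. Constants in $O(\cdot)$ may also depend on the schedule, on the moment order, and, in almost sure statements, on the sample path. We write $\tau_t\doteq\sum_{i<t}\alpha_i$.

**Theorem 1.** *For any schedule, the following are equivalent.*

*(a) $\sum_t\alpha_t=\infty$, $\alpha_t\ln t\to0$, and $f(t)\to\infty$.*

*(b) $w_t\to w_*$ almost surely on every regular problem.*

*(c) $w_t\to w_*$ almost surely on every on-policy problem with at most two states, $K=1$, and $A\ne0$.*

**Proof.** Clearly (b) implies (c). Lemmas 6 and 7 in Section 6 show that (c) implies (a). We prove that (a) implies (b), starting from a precise form of the split in Section 3.

**Lemma 1.** *For every schedule, $w_t$ is $\mathcal G_t$-measurable, $\|B_t\|\le C\chi^{f(t)}$, and*
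$$Z_t=\xi_t+U_t-U_{t+1},\qquad Z'_t=\xi'_t+U'_t-U'_{t+1},$$
*where $\xi_t,\xi'_t,U_t,U'_t$ have norm at most $C$. Moreover, $\xi_t$ is $\mathcal F_{t+1}$-measurable with $\mathbb E[\xi_t|\mathcal F_t]=0$, and $\xi'_t$ is $\mathcal G_{t+1}$-measurable with $\mathbb E[\xi'_t|\mathcal G_t]=0$.*

See Appendix C.1 for the proof. Whenever $\sum_t\alpha_t=\infty$, we cut time into blocks by
$$t_0\doteq0,\qquad t_{m+1}\doteq\min\{t:\tau_t-\tau_{t_m}\ge1\}.$$
Each block has $\bar\alpha_m\doteq\tau_{t_{m+1}}-\tau_{t_m}\in[1,1+\alpha_0]$. Also $t_m\ge m$ and $\tau_{t_m}\ge m$. Set
$$a_m\doteq\alpha_{t_m},\qquad h_m\doteq\chi^{f(t_m)},\qquad \zeta_m\doteq a_m+\max_{t_m\le t\le t_{m+1}}\Big\|\sum_{i=t_m}^{t-1}\alpha_iN_i\Big\|.$$
The next two lemmas hold for every problem and every schedule with $\sum_t\alpha_t=\infty$.

**Lemma 2.** *We have $\zeta_m\le C$. For all $y,\theta\ge0$, $q\ge2$, and $k\le m$,*
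$$\Pr\big(\zeta_m>C(h_m+(1+y)\sqrt{a_m})\big)\le Ce^{-y^2},\qquad \|\zeta_m\|_{L^q}\le C(h_m+\sqrt{qa_m}),\tag{3}$$
$$\mathbb E\exp\Big(\theta\sum_{j=k}^m\zeta_j\Big)\le\exp\Big(C\sum_{j=k}^m(\theta h_j+\theta\sqrt{a_j}+\theta^2a_j)\Big).\tag{4}$$

**Lemma 3.** *On every sample path and for $t_m\le t\le t_{m+1}$, we have $\|\tilde e_t\|\le C\|\tilde e_{t_m}\|$ and*
$$\|v_t\|\le e^{-\beta(\tau_t-\tau_{t_m})}\|v_{t_m}\|+C\zeta_m\|\tilde e_{t_m}\|.\tag{5}$$

These are proved in Appendices C.2 and C.3. Take $y=\sqrt{2\ln m}$ in (3). By the Borel–Cantelli lemma,
$$\zeta_m=O\big(h_m+\sqrt{a_m\ln m}\big)\quad\text{a.s.}\tag{6}$$
Under (a), $h_m\to0$ and $a_m\ln m\le\alpha_{t_m}\ln t_m\to0$. So $\zeta_m\to0$ almost surely. From (5),
$$\|v_{t_{m+1}}\|\le(e^{-\beta}+C\zeta_m)\|v_{t_m}\|+C\zeta_m(1+\|u_{t_m}\|).\tag{7}$$
On a regular problem $u_t=0$, so Lemma 9 in Appendix B gives $e_{t_m}=v_{t_m}\to0$. Inequality (5) extends the convergence to all $t$. ∎

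There is therefore no slowest gap for convergence: any unbounded gap works. Without regularity, the iterates also move along the kernel of $A$, and nothing pulls them back. The threshold then changes.

**Theorem 2.** *For any schedule, the following are equivalent.*

*(a) $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $f(t)/\ln\tau_t\to\infty$.*

*(b) On every problem, $w_t$ converges almost surely to a possibly random point of $W_*$.*

*On a given problem that mixes at rate $\chi$, this convergence holds almost surely and in every $L^q$, $q<\infty$, as soon as*
$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\sum_t\alpha_t\chi^{f(t)}<\infty.\tag{8}$$

**Proof.** By Lemma 10 in Appendix B, condition (a) says that (8) holds for all $\chi\in(0,1)$. Statement (b) implies Theorem 1(c), hence Theorem 1(a). Lemma 8 in Section 6 then gives (8) for all $\chi$.

It remains to prove convergence under (8). We use two lemmas, proved in Appendices C.4 and C.5.

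**Lemma 4.** *Under (8), there are a summable deterministic sequence $c_i$ and vectors $\eta_i$ with $\|\eta_i\|\le c_i\|\tilde e_i\|$ such that, for $n\le t$,*
$$u_t-u_n=-(I-\Pi)\Big(\sum_{i=n}^{t-1}\alpha_i\xi'_i\tilde e_i+\alpha_nU'_n\tilde e_n-\alpha_tU'_t\tilde e_t+\sum_{i=n}^{t-1}\eta_i\Big).\tag{9}$$
*The first sum is a martingale with respect to $\mathcal G_t$.*

**Lemma 5.** *Under (8), $ma_m\to0$, $h_m\to0$, and $\sup_t\|\tilde e_t\|_{L^q}<\infty$ for every $q\ge2$.*

Take $n=0$ in (9). By Lemma 5, the martingale is bounded in $L^2$, and both $\sum_i\mathbb E\|\eta_i\|$ and $\sum_t\alpha_t^2\mathbb E\|\tilde e_t\|^2$ are finite. Every term of (9) thus converges almost surely, and so does $u_t$.

Lemma 5 and (6) also give $\zeta_m\to0$ almost surely. Since $u_t$ is almost surely bounded, (7), Lemma 9, and (5) give $v_t\to0$. Hence $w_t\to w_*+\lim_tu_t$, which lies in $W_*$. All moments are bounded, so the convergence holds in every $L^q$. ∎

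## 5 Finite Sample Analysis of $A_t^\top$TD

The next bound holds at every time for the unprojected iterates (1).

**Theorem 3.** *Consider a regular problem and a schedule with $\sum_t\alpha_t=\infty$. For $q\ge2$, let $\varepsilon_t\doteq\sqrt{q\alpha_t}+q\alpha_t+\chi^{f(t)}$. Then for all $t$,*
$$\|w_t-w_*\|_{L^q}\le C\Psi_{0,t}+C\sum_{i<t}\alpha_i\varepsilon_i\Psi_{i,t},\qquad\Psi_{i,t}\doteq\exp\Big(-\sum_{j=i}^{t-1}\alpha_j(\beta-C\varepsilon_j)\Big),$$
*where $C$ does not depend on $t$, $q$, or $f$.*

Enlarging the gap can only decrease this bound. The theorem also covers a constant learning rate $\alpha$ with a constant gap. If $C\varepsilon\le\beta/2$, the error is then at most $Ce^{-\beta\alpha t/2}+2C\varepsilon/\beta$.

For polynomial learning rates we obtain an exact threshold.

**Theorem 4.** *Let $\alpha_t=C_\alpha/(t+1)^\nu$ with $\nu\in(0,1]$, and fix $\chi\in(0,1)$. Let $\mathcal P_\chi$ consist of the problems that mix at rate $\chi$, are regular if $\nu\le2/3$, and satisfy $2\beta C_\alpha>1$ if $\nu=1$. The following are equivalent.*

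*(a) $f(t)\ge\dfrac{\nu\ln t}{2\ln(1/\chi)}-O(1)$.*

*(b) $\mathbb E\operatorname{dist}(w_t,W_*)^2=O(\alpha_t)$ on every problem in $\mathcal P_\chi$.*

*Under (a), every problem in $\mathcal P_\chi$ satisfies, for all $q\ge2$,*
$$\|\operatorname{dist}(w_t,W_*)\|_{L^q}=O(\sqrt{\alpha_t}),\qquad\operatorname{dist}(w_t,W_*)^2=O(\alpha_t\ln\tau_t)\quad\text{a.s.}$$

Appendix A proves both theorems. Condition (a) holds for all $\chi$ exactly when $f(t)/\ln t\to\infty$. Thus the summability assumption of Qian and Zhang is the exact condition for the optimal rate when the mixing rate is unknown.

For $\nu=1$, the squared error is $O(1/t)$ in mean and $O(\ln\ln t/t)$ almost surely. Example 1 below shows that neither order can be improved.

The projected bound of Qian and Zhang also includes the boundary case $2\beta C_\alpha=1$. There, (a) gives $\varepsilon_i=O((i+1)^{-1/2})$ and $\Psi_{i,t}=O(\sqrt{(i+1)/(t+1)})$. Theorem 3 then yields mean squared error $O(\ln^2t/t)$, which is $o(f(t)\ln t/t)$ under their assumption on $f$.

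## 6 Examples

Three small problems establish all the necessity claims. In each, $K=1$, $w_0=w_*=0$, and $S_0$ is uniform. Appendices C.6–C.8 prove the lemmas.

**Example 1.** There is one state, with feature $c>0$. There are two actions, with rewards $\pm1$. Both policies are uniform, and $\gamma$ is arbitrary.

**Lemma 6.** *In Example 1, $\inf_{t\ge1}\mathbb Ew_t^2/\alpha_t>0$. If $c$ is small enough that $\beta\alpha_0\le1/2$, and $w_t\to0$ almost surely, then $\sum_t\alpha_t=\infty$ and $\alpha_t\ln t\to0$.*

When $\beta\alpha_t=1/(t+1)$, the iterate is a fixed multiple of the mean of $t$ independent signs. The law of the iterated logarithm then matches the almost sure rate in Theorem 4.

**Example 2.** The states are $\pm1$, and there is one action. The chain keeps its state with probability $(1+\chi)/2$, so it mixes at rate $\chi$. The feature is $x(s)=c(1+s/2)$ with $c>0$, the reward is $s/x(s)$, and $\gamma$ is arbitrary.

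**Lemma 7.** *In Example 2, $A=-c^2(1-\gamma+(1-\gamma\chi)/4)\neq0$. Suppose $\sum_t\alpha_t=\infty$. Then*
$$h_{m+1}\le C\max_{t_m\le t\le t_{m+1}}\mathbb E|w_t|.$$
*If in addition $w_t\to0$ almost surely, then $f(t)\to\infty$.*

**Example 3.** The states are $1$ and $2$, with $x(s)=s$ and $\gamma=20/21$. An action $(j,\omega)\in\{1,2\}\times\{\pm1\}$ moves the chain to $j$ and pays $\omega$. Both policies draw $\omega$ uniformly and independently of $j$. The behavior policy keeps the current state with probability $(1+\chi)/2$. The target policy chooses $j=2$ with probability $3/4$. Here $X$ has full column rank, but $A=0$.

**Lemma 8.** *Suppose $\alpha_t\to0$ and $f(t)\to\infty$. If $w_t$ has a finite limit almost surely in Example 3, then $\sum_t\alpha_t^2<\infty$ and $\sum_t\alpha_t\chi^{f(t)}<\infty$.*

## 7 Related Work

The algorithm is due to Qian and Zhang (2025), whose analysis is the only earlier one we know of for (1) with a growing gap. Yao (2023) studies a closely related method with one learning rate and obtains $O(1/t)$ rates when the two samples are independent.

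For stochastic approximation driven by a fixed Markov chain, Lauand and Meyn (2024) prove moment rates for all $\nu\in(0,1)$. Qian et al. (2024) and Liu et al. (2026) prove almost sure rates for contractive updates. For $\nu\in(1/2,1)$, the latter obtain squared error $o(t^{-z})$ for all $z<2\nu-1$. These results allow nonlinear updates, but their setting does not include a growing window of samples.

Wang and Zhang (2024) and Xie et al. (2025) treat on-policy linear TD with arbitrary features. Such problems are regular in our sense. Na and Lee (2026) handle singular $A$ under independent sampling by regularizing GTD, which changes the limit. Theorem 2 uses no regularization.

Several of our tools are classical. Pathwise control of noise over blocks goes back to Kushner and Clark (1978). See Chong et al. (1999) and Kouritzin and Sadeghi (2015) for pathwise rates. The martingale and telescoping terms in Lemma 1 follow Gordin (1969). Deriving moment bounds from the stability of random products is in the spirit of Durmus et al. (2021). The sufficiency of $\alpha_t=o(1/\ln t)$ under sub-Gaussian martingale noise appears in Benaïm (1999). Lemma 6 uses long runs of signs, as in Erdős and Rényi (1970). Our contributions are the split into two filtrations, its use for singular $A$, and the exact gap thresholds.

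## 8 Conclusion

We have characterized the monotone schedules for which $A_t^\top$TD converges, with and without a rank assumption. For polynomial learning rates, we have also characterized the gaps that give the optimal rate. The conditions are exact over classes of problems, and an individual problem may need less. We have not optimized the dependence of the constants on $K$, $\beta$, or the mixing time. Gaps chosen from the data remain to be studied.

## A Proofs of Theorems 3 and 4

### A.1 Proof of Theorem 3

For $t\le t_1$, Lemma 3 gives $\|e_t\|\le C$, while $\Psi_{0,t}\ge e^{-\beta(1+\alpha_0)}$. The claim follows in this case.

Now let $t_m\le t\le t_{m+1}$ with $m\ge1$. Since $e_t=v_t$ and $\bar\alpha_m\le1+\alpha_0$, inequality (5) implies
$$\|e_t\|\le e^{-\beta(\tau_t-\tau_{t_m})+C\zeta_m}\|e_{t_m}\|+C\zeta_m.$$
Iterate this back to $t_1$. With $\Lambda_k\doteq\exp(C\sum_{j=k+1}^m\zeta_j)$, we get
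$$\|e_t\|\le Ce^{-\beta\tau_t}\Lambda_0+C\sum_{k=1}^m\zeta_ke^{-\beta(\tau_t-\tau_{t_k})}\Lambda_k.$$
The sequence $\varepsilon_i$ is nonincreasing and $\bar\alpha_{j-1}\ge1$. Hence, for $j\ge1$,
$$\varepsilon_{t_j}\le\sum_{i=t_{j-1}}^{t_j-1}\alpha_i\varepsilon_i.\tag{10}$$
Apply (4) with $\theta=2qC$, and then (10):
$$\|\Lambda_k\|_{L^{2q}}\le\exp\Big(C\sum_{j=k+1}^m\varepsilon_{t_j}\Big)\le\exp\Big(C\sum_{i=t_k}^{t-1}\alpha_i\varepsilon_i\Big).$$
By (3), $\|\zeta_k\|_{L^{2q}}\le C\varepsilon_{t_k}$. The Minkowski and Cauchy–Schwarz inequalities give
$$\|e_t\|_{L^q}\le C\Psi_{0,t}+C\sum_{k=1}^m\varepsilon_{t_k}\Psi_{t_k,t}.$$
For $t_{k-1}\le i<t_k$, we have $\Psi_{t_k,t}\le e^{\beta(1+\alpha_0)}\Psi_{i,t}$. Applying (10) to $\varepsilon_{t_k}$ finishes the proof. ∎

### A.2 Proof of Theorem 4

Condition (a) is equivalent to $\chi^{f(t)}=O(\sqrt{\alpha_t})$. Set $\lambda\doteq1/(2C_\alpha)$ if $\nu=1$, and $\lambda\doteq\beta/2$ otherwise. On $\mathcal P_\chi$ we have $\lambda<\beta$. For large $i$,
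$$\frac12\ln\frac{\alpha_i}{\alpha_{i+1}}\le\frac{\nu}{2(i+1)}\le\lambda\alpha_i.$$
Summing over a block gives, for large $m$,
$$\sqrt{a_m}\le e^{\lambda\bar\alpha_m}\sqrt{a_{m+1}}.\tag{11}$$
In particular, $a_m=O(a_{m+1})$.

*Sufficiency.* Assume (a). We first check that $\tilde e_t$ is bounded almost surely and in every $L^q$.

- If the problem is regular, Theorem 1 gives the almost sure bound. Since $\varepsilon_t\to0$, we have $\Psi_{i,t}=O(e^{-\beta(\tau_t-\tau_i)/2})$. Also $\sum_{i<t}\alpha_ie^{-\beta(\tau_t-\tau_i)/2}\le2/\beta$. So Theorem 3 bounds the moments.
- Otherwise $\nu>2/3$, so $\sum_t\alpha_t^{3/2}<\infty$ and (8) holds. Theorem 2 and Lemma 5 give both bounds.

By (3) and Cauchy–Schwarz, $\|\zeta_m\tilde e_{t_m}\|_{L^q}=O(\sqrt{a_m})$. Let $y_m\doteq\|v_{t_m}\|_{L^q}/\sqrt{a_m}$. For large $m$, (5) and (11) give
$$y_{m+1}\le e^{-(\beta-\lambda)}y_m+O(1).$$
So $y_m$ is bounded. By (6), $\|\zeta_m\tilde e_{t_m}\|=O(\sqrt{a_m\ln m})$ almost surely. The same recursion therefore holds on almost every path for $y_m\doteq\|v_{t_m}\|/\sqrt{a_m\ln m}$.

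For $t_m\le t\le t_{m+1}$, we have $a_m=O(\alpha_t)$ and $m\le\tau_t$. Thus (5) extends both rates to all $t$.

*Necessity.* Example 2 belongs to $\mathcal P_\chi$ when $c$ is large. Under (b), Lemma 7 gives $h_{m+1}=O(\sqrt{a_m})$. For $t_{m+1}\le t\le t_{m+2}$, it follows that $\chi^{f(t)}\le h_{m+1}=O(\sqrt{\alpha_t})$. ∎

## B Auxiliary Lemmas

We use three standard inequalities.

- **Maximal Azuma–Hoeffding.** Real martingale differences with $|d_i|\le b_i$ satisfy $\Pr(\max_k|\sum_{i\le k}d_i|\ge y)\le2\exp(-y^2/(2\sum_ib_i^2))$.
- **Burkholder, combined with Minkowski.** For $q\ge2$, martingale differences in $\mathbb R^K$ satisfy $\|\sum_id_i\|_{L^q}^2\le C_q\sum_i\|d_i\|_{L^q}^2$.
- **Paley–Zygmund.** A finite linear combination $Y$ of independent uniform signs has $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hence $\Pr(Y^2\ge\mathbb EY^2/2)\ge1/12$.

**Lemma 9.** *Let $y_m,z_m\ge0$ and $\theta\in[0,1)$. If $y_{m+1}\le\theta y_m+z_m$ for all large $m$, then $\limsup y_m\le\limsup z_m/(1-\theta)$.*

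**Proof.** For large $n$ and $m\ge n$, iteration gives $y_m\le\theta^{m-n}y_n+\sup_{k\ge n}z_k/(1-\theta)$. Let $m\to\infty$, and then $n\to\infty$. ∎

**Lemma 10.** *Suppose $\sum_t\alpha_t=\infty$. Then $\sum_t\alpha_t\chi^{f(t)}<\infty$ for all $\chi\in(0,1)$ if and only if $f(t)/\ln\tau_t\to\infty$.*

**Proof.** Monotonicity gives $\tau_t\chi^{f(t)}\le\sum_{i<t}\alpha_i\chi^{f(i)}$. A finite sum thus forces $\liminf f(t)/\ln\tau_t\ge1/\ln(1/\chi)$. Now let $\chi\uparrow1$.

Conversely, if $f(t)/\ln\tau_t\to\infty$, then $\chi^{f(t)}\le\tau_t^{-2}$ for large $t$. For large $m$, block $m$ then contributes at most $(1+\alpha_0)/m^2$ to the sum. ∎

The case $\alpha_t\equiv1$ is the equivalence stated in the introduction.

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

The matrix $\hat J_t$ is bounded and $\mathcal F_{t+1}$-measurable. Its conditional mean given $\mathcal F_t$ is a function of $S_t$ whose $d_\mu$-average is $J$. Therefore
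$$\|\mathbb E[\hat J_t|\mathcal F_l]-J\|\le C\chi^{t-l}\qquad(l\le t+1),\tag{12}$$
where the case $l=t+1$ follows from boundedness. The same bound holds for the submatrix $\hat A_t$. This gives $\|B_t\|\le C\chi^{f(t)}$.

Since $f$ is nondecreasing, $g(i)-g(t)\ge i-t$ for $i\ge t$. In particular, $\mathcal F_{g(t)+1}\subseteq\mathcal G_{t+1}$. So $Z'_t$ and, by induction, $w_{t+1}$ are $\mathcal G_{t+1}$-measurable.

We claim that for $i\ge t$,
$$\|\mathbb E[Z_i|\mathcal F_t]\|\le C\chi^{i-t},\qquad\|\mathbb E[Z'_i|\mathcal G_t]\|\le C\chi^{i-t}.$$
The first bound is (12). For the second, there are two cases.

If $g(t)\le i+1$, the conditional mean is zero, because $\mathbb E[Z'_i|\mathcal F_{i+1}]=0$.

If $g(t)>i+1$, then $\hat J_i$ is $\mathcal G_t$-measurable, and
$$\mathbb E[Z'_i|\mathcal G_t]=\big(\mathbb E[\hat A_{g(i)}|\mathcal F_{g(t)}]-\mathbb E[\hat A_{g(i)}|\mathcal F_{i+1}]\big)^\top\hat J_i.$$
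By (12), its norm is at most $C(\chi^{g(i)-g(t)}+\chi^{g(i)-i-1})$. Both exponents are at least $i-t$, which proves the claim.

The series $U_t\doteq\sum_{i\ge t}\mathbb E[Z_i|\mathcal F_t]$ and $U'_t\doteq\sum_{i\ge t}\mathbb E[Z'_i|\mathcal G_t]$ are thus bounded by $C$. Set $\xi_t\doteq Z_t+U_{t+1}-U_t$ and $\xi'_t\doteq Z'_t+U'_{t+1}-U'_t$. They have the stated measurability, and their conditional means vanish by the tower property. ∎

### C.2 Proof of Lemma 2

The bound $\zeta_m\le C$ holds because $N_t$ is bounded. Let
$$\Delta_m\doteq\max_{t_m\le t\le t_{m+1}}\Big\|\sum_{i=t_m}^{t-1}\alpha_i\xi_i\Big\|,$$
and define $\Delta'_m$ in the same way from $\xi'$. Since $\alpha_i$ is nonincreasing, summation by parts gives
$$\Big\|\sum_{i=n}^{t-1}\alpha_i(U_i-U_{i+1})\Big\|\le C\alpha_n,\tag{13}$$
and likewise for $U'$. By Lemma 1 and $a_m\le\sqrt{\alpha_0a_m}$,
$$\zeta_m\le C(\Delta_m+\Delta'_m+\sqrt{a_m}+h_m).\tag{14}$$

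On block $m$ we have $\sum_i\alpha_i^2\le(1+\alpha_0)a_m$. Apply Azuma–Hoeffding to each matrix entry, conditionally on the start of the block. With $\sigma\doteq C\sqrt{a_m}$, we obtain
$$\Pr(\Delta_m>\sigma y\mid\mathcal F_{t_m})\le Ce^{-y^2},\qquad\Pr(\Delta'_m>\sigma y\mid\mathcal G_{t_m})\le Ce^{-y^2}.$$
Together with (14), this gives the tail bound in (3). Integrating the tail gives the moment bound. Moreover,
$$\mathbb E[e^{\theta\Delta_m}|\mathcal F_{t_m}]\le1+C\theta\sigma\int_0^\infty e^{\theta\sigma y-y^2}dy\le1+C\theta\sigma e^{\theta^2\sigma^2/4}\le e^{C(\theta\sqrt{a_m}+\theta^2a_m)}.$$
Each $\Delta_j$ is $\mathcal F_{t_{j+1}}$-measurable. Successive conditioning therefore bounds $\mathbb E\exp(\theta\sum_j\Delta_j)$ by the product of these factors. The same argument in the filtration $\mathcal G$ applies to $\sum_j\Delta'_j$. Combining the two by Cauchy–Schwarz and using (14) proves (4). ∎

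### C.3 Proof of Lemma 3

By (2),
$$\|\tilde e_{i+1}-\tilde e_i\|\le C\alpha_i\|\tilde e_i\|.\tag{15}$$
Hence $\|\tilde e_t\|\le e^{C\bar\alpha_m}\|\tilde e_{t_m}\|$, which is the first claim. If $a_m\|A\|^2>1$, then $\zeta_m>\|A\|^{-2}$, and (5) follows from the first claim.

Suppose instead that $a_m\|A\|^2\le1$, and take $t>t_m$. Define
$$\Phi_i\doteq\prod_{j=i}^{t-1}(I-\alpha_jA^\top A),\qquad Q_i\doteq\sum_{j=t_m}^{i-1}\alpha_jN_j.$$
Unrolling (2) and summing by parts gives
$$e_t=\Phi_{t_m}e_{t_m}-Q_t\tilde e_{t-1}-\sum_{i=t_m+1}^{t-1}\big(\Phi_iQ_i\tilde e_{i-1}-\Phi_{i+1}Q_i\tilde e_i\big).$$
We have $\|\Phi_i\|\le1$, $\|\Phi_i-\Phi_{i+1}\|\le C\alpha_i$, and $\|Q_i\|\le\zeta_m$. By (15), the $i$-th summand has norm at most $C\alpha_{i-1}\zeta_m\|\tilde e_{t_m}\|$. Consequently,
$$\|e_t-\Phi_{t_m}e_{t_m}\|\le C\zeta_m\|\tilde e_{t_m}\|.$$
The matrix $\Phi_{t_m}$ commutes with $\Pi$, and its norm on the range of $\Pi$ is at most $e^{-\beta(\tau_t-\tau_{t_m})}$. Applying $\Pi$ gives (5). ∎

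### C.4 Proof of Lemma 4

Since $(I-\Pi)A^\top=0$, equation (2) gives
$$u_{i+1}-u_i=-\alpha_i(I-\Pi)(Z'_i+B_i)\tilde e_i.$$
By Lemma 1,
$$\alpha_i(Z'_i+B_i)\tilde e_i=\alpha_i\xi'_i\tilde e_i+\alpha_iU'_i\tilde e_i-\alpha_{i+1}U'_{i+1}\tilde e_{i+1}+\eta_i,$$
where $\eta_i\doteq\alpha_iB_i\tilde e_i+U'_{i+1}(\alpha_{i+1}\tilde e_{i+1}-\alpha_i\tilde e_i)$. Summing over $i$ yields (9). By (15), we may take
$$c_i\doteq C\big(\alpha_i\chi^{f(i)}+\alpha_i^2+\alpha_i-\alpha_{i+1}\big),$$
which is summable under (8). Each $\tilde e_i$ is bounded and $\mathcal G_i$-measurable, so the first sum in (9) is a martingale. ∎

### C.5 Proof of Lemma 5

Condition (8) forces $f(t)\to\infty$, so $h_m\to0$. Next, $a_{m+1}\le\sum_{i=t_m}^{t_{m+1}-1}\alpha_i^2$. The nonincreasing sequence $a_m$ is therefore summable, and $ma_m\to0$.

Let $H_t\doteq\max_{i\le t}\|\tilde e_i\|_{L^q}$. It is finite, nondecreasing, and at least $1$. We compare each component of $e_t$ with $H_t$.

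*The component $v_t$.* Lemma 3 gives $\|\tilde e_{t_m}\|\le C^{m+1}$ on every path. Fix $\delta>0$. For large $m$, (3) gives $\Pr(\zeta_m>\delta)\le C\exp(-\delta^2/(Ca_m))$. Splitting on this event,
$$\|\zeta_m\tilde e_{t_m}\|_{L^q}\le\delta H_{t_m}+C^{m+2}\exp\Big(-\frac{\delta^2}{Cqa_m}\Big).$$
The last term tends to zero because $ma_m\to0$. As $\delta$ is arbitrary, $z_m\doteq\|\zeta_m\tilde e_{t_m}\|_{L^q}/H_{t_m}\to0$.

By (5), the ratios $y_m\doteq\|v_{t_m}\|_{L^q}/H_{t_m}$ satisfy $y_{m+1}\le e^{-\beta}y_m+Cz_m$. Lemma 9 gives $y_m\to0$. Within block $m$, (5) gives $\|v_t\|_{L^q}/H_t\le y_m+Cz_m$. Thus $\|v_t\|_{L^q}=o(H_t)$.

*The component $u_t$.* By (9) and Burkholder's inequality, for $t\ge n$,
$$\|u_t\|_{L^q}\le H_n+C\Big(\Big(C_q\sum_{i\ge n}\alpha_i^2\Big)^{1/2}+\alpha_n+\sum_{i\ge n}c_i\Big)H_t.$$
The coefficient of $H_t$ tends to zero as $n\to\infty$.

Choose $n$ so that this coefficient is at most $1/4$ and $\|v_t\|_{L^q}\le H_t/4$ for all $t\ge n$. Then $\|\tilde e_t\|_{L^q}\le1+H_n+H_t/2$ for $t\ge n$. Taking the running maximum gives $H_t\le2(1+H_n)$. ∎

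### C.6 Proof of Lemma 6

Here $\hat A_t=A=-(1-\gamma)c^2$ and $\beta=A^2$. Put $z_t\doteq(1-\gamma)cw_t$ and $\theta_t\doteq\beta\alpha_t$. Then
$$z_{t+1}=(1-\theta_t)z_t+\theta_tR_{t+1},\qquad\mathbb Ez_{t+1}^2=(1-\theta_t)^2\mathbb Ez_t^2+\theta_t^2.$$
Let $\kappa\doteq\min(\theta_0,1/2)$. We have $\mathbb Ez_1^2=\theta_0^2\ge\kappa\theta_1$, and $(1-\theta)^2\kappa\theta+\theta^2\ge\kappa\theta$ for all $\theta\ge0$. Induction gives $\mathbb Ez_t^2\ge\kappa\theta_t$ for $t\ge1$.

Now assume $\theta_0\le1/2$ and $z_t\to0$ almost surely. Then $|z_t|\le1$, so $\mathbb Ez_t^2\to0$. If $\sum_t\alpha_t$ were finite, we would have $\mathbb Ez_t^2\ge\theta_0^2\prod_{i\ge1}(1-\theta_i)^2>0$. Hence $\sum_t\alpha_t=\infty$.

Suppose that $\alpha_n\ln n\ge\delta>0$ for infinitely many $n$. For such $n$, let $\ell\doteq\lceil\ln n\rceil$. When $n$ is large, $[n/2,n]$ contains at least $n/(3\ell)$ disjoint stretches of $\ell$ updates. The probability that none has all rewards equal to $+1$ is at most $\exp(-n2^{-\ell}/(3\ell))$. This tends to zero because $\ln2<1$.

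If a stretch starting at $i$ has all rewards $+1$, then $1-z_{i+\ell}\le e^{-\beta\delta}(1-z_i)$. So $\max(|z_i|,|z_{i+\ell}|)\ge(1-e^{-\beta\delta})/2$. Along these $n$, the probability that $\sup_{t\ge n/2}|z_t|\ge(1-e^{-\beta\delta})/2$ thus tends to one. This contradicts almost sure convergence. ∎

### C.7 Proof of Lemma 7

We have $\hat b_t=S_t$ and $\mathbb E[S_{t+k}|\mathcal F_t]=\chi^kS_t$. Therefore
$$\mathbb E[\hat A_t|\mathcal F_t]=-c^2(1+S_t/2)\big(1-\gamma+(1-\gamma\chi)S_t/2\big)=A-\kappa S_t,$$
with $A$ as stated and $\kappa\doteq c^2(2-\gamma-\gamma\chi)/2>0$. It follows that $\mathbb E[\hat A_{g(t)}\hat b_t]=-\kappa\chi^{f(t)}$. Summing (1) over block $m$ gives
$$\Xi_m\doteq-\sum_{i=t_m}^{t_{m+1}-1}\alpha_i\hat A_{g(i)}\hat b_i=w_{t_{m+1}}-w_{t_m}+\sum_{i=t_m}^{t_{m+1}-1}\alpha_i\hat A_{g(i)}\hat A_iw_i.$$
The first expression shows that $|\Xi_m|\le C$ and $\mathbb E\Xi_m\ge\kappa h_{m+1}$. The second shows that $\mathbb E\Xi_m\le C\max_{t_m\le t\le t_{m+1}}\mathbb E|w_t|$. This proves the inequality.

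If $w_t\to0$ almost surely, then $\Xi_m\to0$ almost surely. Bounded convergence gives $h_{m+1}\to0$, so $f(t)\to\infty$. ∎

### C.8 Proof of Lemma 8

Write the update as
$$w_{t+1}=(1-\alpha_tM_t)w_t+\alpha_tL_tR_{t+1},\qquad M_t\doteq\hat A_{g(t)}\hat A_t,\quad L_t\doteq-\hat A_{g(t)}\rho_tx_t.$$
Both $M_t$ and $L_t$ are bounded functions of the state path. Also $|L_t|$ is bounded away from zero, because $\rho_t>0$ and $\gamma s'\ne s$ for $s,s'\in\{1,2\}$. The rewards are independent uniform signs, independent of the state path.

Choose a deterministic $n\ge1$ such that $f(t)\ge1$ and $\alpha_t|M_t|\le1/2$ for $t\ge n$. For $t>n$, put
$$\Sigma_t\doteq-\sum_{i=n}^{t-1}\alpha_iM_i,\qquad\sigma_t\doteq\sum_{i=n}^{t-1}\alpha_i^2.$$

*Step 1: the mean and variance of $\Sigma_t$.* The function $\bar A(s)\doteq\mathbb E[\hat A_t|S_t=s]=s(5/3-s)$ takes the values $2/3$ and $-2/3$. Thus $A=0$ and $P_\mu\bar A=\chi\bar A$. For $i\ge n$,
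$$\mathbb E[M_i|\mathcal F_{i+1}]=\chi^{f(i)-1}\psi_i,\qquad\psi_i\doteq\bar A(S_{i+1})\hat A_i.$$
Since $\mathbb E\hat A_i=0$,
$$\mathbb E\psi_i=\tfrac43\,\mathbb E[\hat A_i\mathbf 1\{S_{i+1}=1\}]=\tfrac43\cdot\tfrac18(3\gamma-5)=-\tfrac5{14}.$$
Mixing gives $|\operatorname{Cov}(\psi_i,\psi_j)|\le C\chi^{|i-j|}$. So $\sum_{i=n}^{t-1}\alpha_i\chi^{f(i)-1}\psi_i$ has variance at most $C\sigma_t$.

The remainder $M_i-\chi^{f(i)-1}\psi_i$ is the first entry of $Z'_i$. By Lemma 1 and (13), its weighted sum has second moment at most $C\sigma_t$. Hence
$$\mathbb E\Sigma_t=\frac5{14}\sum_{i=n}^{t-1}\alpha_i\chi^{f(i)-1}\ge0,\qquad\operatorname{Var}\Sigma_t\le C\sigma_t.\tag{16}$$

*Step 2: conditioning on the states.* We have
$$w_t=\sum_{i<t}\phi_{i,t}R_{i+1},\qquad\phi_{i,t}\doteq\alpha_iL_i\prod_{j=i+1}^{t-1}(1-\alpha_jM_j).$$
Set $\phi_{i,t}\doteq0$ for $i\ge t$. Given almost every state path, $w_t$ is Cauchy in probability. By Paley–Zygmund, the vectors $\phi_{\cdot,t}$ are then Cauchy in $\ell^2$. Denote their limit by $\phi_{\cdot,\infty}$. In particular, $V_t\doteq\sum_i\phi_{i,t}^2$ converges to $V_\infty\doteq\sum_i\phi_{i,\infty}^2<\infty$.

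We have $V_{t+1}=(1-\alpha_tM_t)^2V_t+\alpha_t^2L_t^2$ and $V_n>0$. Use $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$. For some constants $C_1,c_1>0$, this gives
$$\ln V_t\ge\ln V_n+2\Sigma_t-C_1\sigma_t+\sum_{i=n}^{t-1}\ln\Big(1+\frac{c_1\alpha_i^2}{V_i}\Big).\tag{17}$$

*Step 3: square summability.* Suppose $\sigma_t\to\infty$. By (16) and Chebyshev's inequality, $2\Sigma_t+\sigma_t\to\infty$ in probability. It therefore tends to infinity almost surely along a subsequence. We rule out both possibilities for $V_\infty$.

If $V_\infty=0$, the $i$-th summand in (17) is at least $(C_1+1)\alpha_i^2$ for large $i$. Then $\ln V_t\ge2\Sigma_t+\sigma_t-O(1)$, contradicting $V_t\to0$.

If $V_\infty>0$, some $\phi_{i,\infty}$ is nonzero. The positive products $P_t\doteq\prod_{j=n}^{t-1}(1-\alpha_jM_j)$ then have a finite nonzero limit. So the ratios $P_t/P_{i+1}$ are bounded away from zero. Since $\phi_{i,t}=\alpha_iL_iP_t/P_{i+1}$ for $n\le i<t$, the quantity $V_t$ is at least a positive multiple of $\sigma_t$. This contradicts $V_\infty<\infty$.

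Hence $\sum_t\alpha_t^2<\infty$.

*Step 4: summability of the bias.* Now $\operatorname{Var}\Sigma_t$ is bounded. If $\sum_t\alpha_t\chi^{f(t)}=\infty$, then (16) gives $\Sigma_t\to\infty$ in probability. By (17), $V_t\to\infty$ in probability, again contradicting $V_\infty<\infty$. ∎
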